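# Cutlog: Tight Bounds for Releasing Seeded Minimum-Cut Values from Private Query Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

A private query log is published once and then mined in ways its owner cannot foresee. Since the vocabulary is unbounded, its click graph has no fixed vertex set. We determine how well one release can preserve the cost of minimum-cut clustering for every two-way labeling of $k$ seed websites. Suppose that each of $n$ users spreads unit weight over arbitrarily many clicks, that $\epsilon\le1$, and that $9\log_2(\epsilon n)\le k\le(\epsilon n)^{1/3}$. Then the optimal error, as a fraction of the total weight, is $\Theta(1/\log(\epsilon n))$. An inefficient $\epsilon$-differentially private algorithm attains this rate, and allowing $\delta\le1/(4n)$ does not improve it. With one click per user, constant $\epsilon\le 1$, $\delta=1/n^2$ and $\lceil9\log_2n\rceil$ seeds, the two privacy notions separate. The optimal error is $n^{-1/2+o(1)}$ under approximate privacy and $n^{-o(1)}$ under pure privacy. Our construction also shows that cut vertex sparsifiers of quality $1+\gamma$ can require $2^{\Omega(\min\{k,1/\gamma\})}$ vertices, which rules out size $\mathrm{poly}(k/\gamma)$ for general undirected graphs.

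## Introduction

Much of web mining runs on the query-click graph, which joins each query to the websites clicked for it. The graph is built from personal data, so researchers outside a search company can hope for a private version at best. That version must serve analyses chosen after its publication.

Zhang et al. (2016) pursued this goal with Safelog. They identified the infinite vocabulary as the main obstacle and proposed an external query pool to replace $(\epsilon,\delta)$-differential privacy by pure $\epsilon$-differential privacy. They asked that the released log $Q'$ and the original log $Q$ satisfy $|U(Q)-U(Q')|<\sigma$ for the utility $U$ of interest. After a preliminary experiment on website clustering, they left web mining to future work. Two questions arise. How small can $\sigma$ be for clustering over an unbounded vocabulary? What does the move to pure privacy cost?

We answer both for seeded minimum-cut clustering, a standard method for semi-supervised classification (Blum and Chawla 2001) and for finding web communities (Flake, Lawrence, and Giles 2000). An analyst divides $k$ known websites into two classes. All other websites and queries are then assigned so that the fewest clicks cross between the classes. The utility to be preserved is the fraction of clicks that cross. This criterion differs from the single linkage used in the Safelog experiment.

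For one labeling of the seeds, Laplace noise gives error $O(1/(\epsilon n))$. Preserving all labelings is far harder, as Table 1 shows.

*Table 1: Optimal error for fixed $\epsilon\le1$, $\delta=1/n^2$ and $k=\lceil9\log_2n\rceil$.*

| Clicks per user | $\epsilon$-DP | $(\epsilon,\delta)$-DP |
|---|---|---|
| Unbounded, total weight one | $\Theta(1/\log n)$ | $\Theta(1/\log n)$ |
| One | $n^{-o(1)}$ | $n^{-1/2+o(1)}$ |

This paper makes four contributions. (1) We give Cutlog, a pure differentially private algorithm that reaches error $\sigma$ with $2^{O(1/\sigma)}k^2\log(2k)/\epsilon$ users, whatever the vocabulary. The bound is information-theoretic. (2) We show that the exponential dependence is necessary when there are enough seeds. The reason is that the minimum cuts between $2\ell+2$ seeds can store an arbitrary table of $2^\ell$ bits at relative precision $\Omega(1/\ell)$. (3) We show that capping each user's clicks at a constant restores polynomial accuracy under approximate privacy, but not under pure privacy. (4) We derive an exponential lower bound for near-exact cut vertex sparsifiers.

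## Related Work

Korolova et al. (2009) released query-click graphs under $(\epsilon,\delta)$-differential privacy by thresholding noisy counts. Götz et al. (2012) showed that pure privacy is too strong for publishing the frequent items of a huge domain. These works and Safelog concern the publication of actual queries. We allow a fully synthetic log, and our lower bounds hold for every output format.

Private cut release usually assumes a public vertex set (Gupta, Roth, and Ullman 2012; Eliáš et al. 2020; Liu and Meng 2026). The error grows with the number of vertices, and the guarantee is lost once the vertices outnumber the units of weight. The same is true of privately finding a minimum $s$-$t$ cut (Dalirrooyfard, Mitrović, and Nevmyvaka 2023). Aamand et al. (2026) release minimum-cut values between pairs of vertices. We consider cuts between sets of seeds, with no bound on the number of other vertices.

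Without privacy, this is the setting of vertex sparsification (Hagerup et al. 1998; Moitra 2009). Exact sparsifiers can need $2^{\Omega(k)}$ vertices (Krauthgamer and Rika 2013; Khan and Raghavendra 2014). Quality $1+\gamma$ is achievable with size $\mathrm{poly}(k/\gamma)$ for quasi-bipartite graphs (Andoni, Gupta, and Krauthgamer 2014) and for planar graphs (Chen and Tan 2025). Chen and Tan also prove a superpolynomial lower bound for sparsifiers obtained by contraction. To our knowledge, it was open whether unrestricted sparsifiers of size $\mathrm{poly}(k/\gamma)$ exist for all graphs.

Our upper bound combines the net mechanism (Blum, Ligett, and Roth 2008), accelerated optimization of a smoothed objective (Nesterov 2005; see Lee, Rao, and Srivastava 2013 for cuts), and layer-by-layer Rademacher bounds (Bartlett and Mendelson 2002). Our lower bounds use amortized branching programs (Potechin 2017), fingerprinting (Boneh and Shaw 1998; Bun, Ullman, and Vadhan 2014), and lifted codes (Guo, Kopparty, and Sudan 2013). Auxiliary vertices and complemented variables are familiar devices in graph-cut optimization (Kolmogorov and Zabih 2004; Boros and Hammer 2002). The new step is to use them to make an undirected minimum cut run a permutation program.

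## Background & Preliminaries

A *history* is a finite undirected graph with nonnegative edge weights that sum to one. Its vertices are queries and websites, with names from an infinite vocabulary. Its edges are clicks and transitions between queries. A *log* $Q$ consists of the histories of $n$ users, and we also write $Q$ for their sum. Our lower bounds use clicks only.

A set $S$ of $k$ seed websites is public. For a weighted graph $G$ and a labeling $x\in\{0,1\}^S$, define

$$\mathrm{cut}_G(x)=\min_{y}\sum_{\{u,v\}}w_{uv}|y_u-y_v|,\qquad U_x(G)=\frac{\mathrm{cut}_G(x)}{\sum_{\{u,v\}} w_{uv}}, \tag{1}$$

where $y$ ranges over the $0/1$ labelings of all vertices that agree with $x$ on $S$. Allowing real $y$ does not change the minimum, as rounding at a random threshold shows.

**Definition.** An algorithm $A$ is $(\epsilon,\delta)$-differentially private if, for all logs $Q_1,Q_2$ that differ by replacing one history and all events $E$,

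$$\Pr[A(Q_1)\in E]\le e^\epsilon\Pr[A(Q_2)\in E]+\delta. \tag{2}$$

The case $\delta=0$ is pure privacy, or $\epsilon$-DP (Dwork et al. 2006).

An algorithm has *error* $\sigma$ if, on every log $Q$, its output $Q'$ satisfies $\max_x|U_x(Q)-U_x(Q')|\le\sigma$ with probability at least $0.9$. In the lower bounds, $U_x(Q')$ may be any estimate computed from the output.

## The Log Release Algorithm

Algorithm 1 applies the exponential mechanism (McSherry and Talwar 2007) to a pool. The members of this pool are entire synthetic graphs.

**Algorithm 1** Cutlog

> **Input.** A log $Q$ of $n$ users, a privacy level $\epsilon$, and a pool $\mathcal P$.
>
> 1. For each $P\in\mathcal P$, compute $D(P)=n\max_x|U_x(Q)-U_x(P)|$.
> 2. Draw $Q'\in\mathcal P$ with probability proportional to $\exp(-\epsilon D(Q')/2)$.
> 3. Return $Q'$.

The algorithm needs no frequency threshold and no cap on the number of clicks. Its accuracy depends on how small a representative pool can be.

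## Log Pool Generation

An *$\alpha$-pool* is a finite set $\mathcal P$ of graphs such that every graph $G$ of positive weight has some $P\in\mathcal P$ with $\max_x|U_x(G)-U_x(P)|\le\alpha$. Cutlog uses a smallest $\alpha$-pool. This pool depends only on $S$ and $\alpha$, and it can be public. Its non-seed vertices can have artificial names, since names do not affect (1). We do not claim an efficient construction.

Discretizing all $2^k$ values gives $\log|\mathcal P|=O(2^k\log(2/\alpha))$. We will replace the exponential in $k$ by an exponential in $1/\alpha$.

## Proof of Privacy and Optimality

Our main result is the following.

**Theorem 1:** Let $0<\epsilon\le1$, let $R=\epsilon n$ exceed a sufficiently large constant, and let $9\log_2R\le k\le R^{1/3}$. With a suitable $\alpha$, Cutlog is $\epsilon$-DP and has error $O(1/\log R)$. Every $(\epsilon,\delta)$-DP algorithm with $\delta\le1/(4n)$ has error $\Omega(1/\log R)$.

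It rests on two facts about minimum cuts, proved in the next two sections.

**Theorem 2:** For all $k\ge1$ and $0<\alpha<1$, there is an $\alpha$-pool with

$$\ln|\mathcal P|\le2^{O(1/\alpha)}k^2\ln(2k).$$

For the second fact, take $2\ell+2$ seeds named $s_0$, $s_1$ and $t_{j,c}$, where $1\le j\le\ell$ and $c\in\{0,1\}$. An *address* $a\in\{0,1\}^\ell$ defines a labeling $x^a$. It gives $s_0$ the label $0$ and $s_1$ the label $1$, and it gives $t_{j,c}$ the label $1$ exactly when $a_j=c$. Any further seeds are unused and get label $0$.

**Theorem 3:** For every $\ell\ge1$ and every $b:\{0,1\}^\ell\to\{0,1\}$, there is a history $G_b$ such that, for all addresses $a$,

$$U_{x^a}(G_b)=\frac{16\ell+8+b(a)}{64\ell+36}. \tag{3}$$

In particular, every $\alpha$-pool has at least $2^{2^\ell}$ members when $k\ge2\ell+2$ and $\alpha<1/(128\ell+72)$. So the exponent $O(1/\alpha)$ in Theorem 2 has the right order.

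*Proof of Theorem 1.* **1) Upper bound.** One history contributes between $0$ and $1$ to the cost of any clustering. Replacing it therefore changes $\mathrm{cut}_Q(x)$, and hence $D(P)$, by at most $1$. So the exponential mechanism is $\epsilon$-DP. With probability at least $0.9$ its error is at most

$$\alpha+\frac{2\ln(10|\mathcal P|)}{\epsilon n}. \tag{4}$$

Taking $\alpha=\sigma/2$ gives the number of users stated in the introduction. For the theorem, take $\alpha=C/\log R$ with $C$ a large constant. Theorem 2 gives $\ln|\mathcal P|\le R^{1/6}R^{2/3}\ln(2R)$, so (4) is $O(1/\log R)$.

**2) Lower bound.** We embed the Boneh–Shaw code. Split the users into $p\le2R+1$ groups, each of size at most $1/\epsilon$. Put $r=80p^3$ and $\ell=\lceil\log_2((p+1)r)\rceil$. Then $\ell\le4\log_2R+O(1)$, so $2\ell+2\le k$.

Choose disjoint sets $D_0,\dots,D_p$ of $r$ addresses each, uniformly at random. Let $b_i$ be the indicator of $D_i\cup\dots\cup D_p$. Give every user in group $i\in\{1,\dots,p\}$ a copy of $G_{b_i}$, with different copies sharing only the seeds. Minimum cuts add over these copies. By (3), $U_{x^a}(Q)$ is an affine function, with slope $1/(64\ell+36)$, of the fraction of users whose table has a $1$ at $a$.

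Suppose that the error is below $1/(4(64\ell+36))$. From the release we obtain estimates $\mu(a)\in[0,1]$ of these fractions. With probability at least $0.9$, all of them are off by less than $1/4$. Let $\mu_i$ be the average of $\mu$ over $D_i$. The true fraction is $0$ on $D_0$ and $1$ on $D_p$. So, with probability at least $0.9$, one of the events

$$E_i=\{\mu_i-\mu_{i-1}>1/(2p)\},\qquad 1\le i\le p,$$

occurs.

Now replace the histories of group $i$ by a fixed history. Condition on $D_{i-1}\cup D_i$ and on all the other sets. Every remaining table is constant on $D_{i-1}\cup D_i$, so the split of this union into its two halves is uniform and independent of the release. The event $E_i$ requires the mean over $D_i$ to exceed the mean over the union by $1/(4p)$. Hoeffding's inequality for sampling without replacement bounds its probability by $\exp(-r/(8p^2))=e^{-10p}$.

If group $i$ has $n_i$ users, applying (2) $n_i$ times gives $\Pr[E_i]\le e(e^{-10p}+n_i\delta)$ on the original log. Therefore

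$$\sum_i\Pr[E_i]\le e^{-9}+en\delta<0.9,$$

a contradiction. ∎

## Proof of Theorem 2

We approximate the minimum cut by $O(1/\alpha)$ rounds of local averaging. We then show that each round increases the Rademacher complexity by at most a constant factor, whatever the size of the graph.

We use three published results.

*Acceleration* (Nesterov's method, in the form of Beck and Teboulle 2009, Theorem 4.4). Let $\mathcal E$ be a convex function on a Euclidean space, with an $L$-Lipschitz gradient and a minimizer $y^*$. There are universal numbers $\theta_t\in[0,1]$ such that the iteration

$$z^1=y^0,\qquad y^t=z^t-\tfrac1L\nabla\mathcal E(z^t),\qquad z^{t+1}=y^t+\theta_t(y^t-y^{t-1})$$

satisfies $\mathcal E(y^T)-\mathcal E(y^*)\le2L\|y^0-y^*\|^2/(T+1)^2$.

*Rademacher calculus* (Shalev-Shwartz and Ben-David 2014, Chapter 26). For fixed points $x_1,\dots,x_N$ and independent uniform signs $\zeta_i$, put

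$$\mathcal R(F)=\mathbb E\sup_{f\in F}\frac1N\sum_i\zeta_if(x_i).$$

This quantity is additive over sums of classes and is unchanged by taking convex hulls. It does not increase under composition with a 1-Lipschitz function. A class of $M$ functions bounded by $1$ has $\mathcal R\le\sqrt{2\ln M/N}$.

*Covering* (Alon et al. 1997; Anthony and Bartlett 1999, Theorem 12.8). A class $F$ *$\alpha$-shatters* $x_1,\dots,x_N$ if there are levels $r_i$ such that, for every sign vector $\zeta$, some $f\in F$ has $\zeta_i(f(x_i)-r_i)\ge\alpha$ for all $i$. Suppose that $F$ consists of $[0,1]$-valued functions on $K$ points and $\alpha$-shatters no set of size above $N_0\ge1$. Then $F$ has a $4\alpha$-cover in the maximum norm whose size has logarithm $O(N_0\log^2(2K/\alpha))$.

*Proof.* **1) A short iteration.** Fix a graph $G$ and discard its isolated non-seed vertices. Let $(u,v)$ be an edge drawn in proportion to its weight and oriented at random. Then $U_x(G)=\min_y\mathbb E|y_u-y_v|$.

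Let $\phi(t)=t^2/(2\alpha)$ for $|t|\le\alpha$, and $\phi(t)=|t|-\alpha/2$ otherwise. Both $\phi$ and $\psi=\alpha\phi'$ are 1-Lipschitz, and $\psi$ is odd. Hold the seeds at $x$, and consider

$$\mathcal E_x(y)=\mathbb E\,\phi(y_u-y_v)$$

as a function of the other coordinates, with the norm $\|z\|^2=\mathbb Ez_u^2$.

Its minimum lies in $[U_x(G)-\alpha/2,\,U_x(G)]$. Clipping shows that it has a minimizer with coordinates in $[0,1]$, and hence with norm at most $1$. Its gradient at $u$ is $2\,\mathbb E[\phi'(y_u-y_v)\mid u]$. Since $\mathbb E(z_u-z_v)^2\le4\|z\|^2$, the gradient is $L$-Lipschitz with $L=4/\alpha$.

Start the non-seed coordinates at $0$ and run $T=\lceil4/\alpha\rceil$ accelerated steps. Then

$$|\mathcal E_x(y^T)-U_x(G)|\le\alpha/2. \tag{5}$$

At a non-seed vertex the gradient step is

$$y^t_u=z^t_u+\tfrac12\,\mathbb E[\psi(z^t_v-z^t_u)\mid u]. \tag{6}$$

**2) Complexity of the iterates.** Regard each coordinate of each iterate as a function of $x$. Define classes that do not depend on $G$:

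$$\begin{aligned}
F_0&=\mathrm{conv}\{x\mapsto\pm x_s:s\in S\},\\
Y_t&=F_{t-1}+\tfrac12\,\mathrm{conv}\big(\psi\circ(F_{t-1}-F_{t-1})\big),\\
F_t&=2Y_t+F_{t-1}.
\end{aligned}$$

These classes are convex and symmetric, and $F_{t-1}\subseteq Y_t\subseteq F_t$. Seed coordinates lie in $F_0$. By (6) and induction, $y^t_u\in Y_t$ and

$$z^{t+1}_u=(1+\theta_t)y^t_u-\theta_ty^{t-1}_u\in F_t$$

for every graph and every vertex.

The Rademacher calculus gives $\mathcal R(Y_t)\le2\mathcal R(F_{t-1})$, and hence $\mathcal R(F_t)\le5\mathcal R(F_{t-1})$. The function $x\mapsto\mathcal E_x(y^T)$ lies in $\mathrm{conv}(\phi\circ(F_T-F_T))$. Let $\mathcal U$ be the class of all functions $x\mapsto U_x(G)$. By (5),

$$\mathcal R(\mathcal U)\le\frac\alpha2+2\cdot5^T\sqrt{\frac{2\ln(2k)}N}. \tag{7}$$

**3) The pool.** If $\mathcal U$ $\alpha$-shatters the $N$ points, then $\mathcal R(\mathcal U)\ge\alpha$. So (7) gives

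$$N\le\frac{32\cdot25^T\ln(2k)}{\alpha^2}=2^{O(1/\alpha)}\ln(2k).$$

The covering bound with $K=2^k$ gives a $4\alpha$-cover whose size has logarithm $2^{O(1/\alpha)}k^2\ln(2k)$. Choose one graph from each ball of this cover that meets $\mathcal U$. These graphs form an $8\alpha$-pool. Replacing $\alpha$ by $\alpha/8$ completes the proof. ∎

## Proof of Theorem 3

*Proof.* **1) A switch.** All clicks in this construction initially have weight one. A query adjacent only to websites takes the majority label of its neighbors, and its cost is the size of the minority.

A *switch* between websites $u$ and $v$, controlled by $(j,c)$, consists of two new queries:

- the first has clicks on $u$, $v$, $t_{j,c}$ and $s_0$;
- the second has clicks on $u$, $v$, $t_{j,1-c}$ and $s_1$.

Label the seeds by $x^a$. If $a_j=c$, each query sees one seed of each label and costs $1+|y_u-y_v|$. If $a_j\ne c$, the first query sees two seeds labeled $0$ and costs $y_u+y_v$. The second sees two seeds labeled $1$ and costs $2-y_u-y_v$. In both cases the total is

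$$2+2\cdot\mathbf 1[a_j=c]\cdot|y_u-y_v|. \tag{8}$$

Up to a constant, the switch is an edge that the address turns on or off.

**2) Programs.** A *program* has a finite state set $\Omega$, two disjoint subsets $A,Z\subseteq\Omega$, and $T\ge2$ steps. Step $t$ specifies an index $j_t$ and permutations $\pi_t^0,\pi_t^1$ of $\Omega$. On address $a$, it applies $\pi_t^c$ with $c=a_{j_t}$. A step that ignores the address uses the same permutation twice. Let $\pi_a$ be the composition of all the steps. Call a cycle of $\pi_a$ *mixed* if it meets both $A$ and $Z$.

**Lemma 1:** Every program has a click graph $G$ with $16T|\Omega|+2|A|+2|Z|$ unit clicks and the following property. If every mixed cycle of $\pi_a$ contains exactly one element of $A$ and exactly one of $Z$, then

$$\mathrm{cut}_G(x^a)=4T|\Omega|+\#\{\text{mixed cycles of }\pi_a\}. \tag{9}$$

To prove the lemma, create websites $(t,\omega)$ for $t\in\mathbb Z_T$ and $\omega\in\Omega$. For all $t,\omega,c$, join $(t-1,\omega)$ to $(t,\pi_t^c(\omega))$ by a switch controlled by $(j_t,c)$. For each $\omega\in A$, add a *tie*, which is a new query with clicks on $(0,\omega)$ and $s_1$. For each $\omega\in Z$, add a tie between $(0,\omega)$ and $s_0$. A tie costs $1$ if its two websites have different labels, and $0$ otherwise.

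There are $2T|\Omega|$ switches with eight clicks each. By (8), their constant terms sum to $4T|\Omega|$. The switches that are on form disjoint rings of websites, one for each cycle of $\pi_a$. The remaining cost is a sum over these rings. A ring that is not mixed has a constant labeling of cost $0$. On a mixed ring, a constant labeling costs exactly $1$, and any other labeling costs at least $2$. This proves (9).

**3) A program for an arbitrary table.** We use the idea of Potechin (2017) of running on all tables at once. Let $\Omega$ be the set of functions $\xi:\mathbb F_2^\ell\to\mathbb F_2$. The program has $T=2\ell+1$ steps:

- for $j=1,\dots,\ell$, replace $\xi(\cdot)$ by $\xi(\cdot+a_je_j)$, where $e_j$ is the $j$th unit vector;
- replace $\xi$ by $\xi+b$;
- repeat the first $\ell$ steps.

Thus $\pi_a(\xi)=\xi+b(\cdot+a)$. This is an involution that adds $b(a)$ to $\xi(0)$.

Let $A=\{\xi:\xi(0)=0\}$ and $Z=\{\xi:\xi(0)=1\}$. If $b(a)=0$, no cycle is mixed. If $b(a)=1$, there are $|\Omega|/2$ cycles, each with one element of $A$ and one of $Z$. Lemma 1 gives a graph with $(32\ell+18)|\Omega|$ clicks and minimum cut $(8\ell+4+b(a)/2)|\Omega|$. Scaling the total weight to one gives (3). ∎

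## Privacy-Utility Trade-off

The histories in Theorem 3 are very long. Safelog, like the algorithm of Korolova et al., caps each user's activity. We now examine what such a cap achieves. Say that a log has *cap* $c_f$ if each history consists of at most $c_f$ edges of equal weight.

**Theorem 4:**

(a) For $\epsilon\le1$ and $0<\delta\le1/10$, there is an $(\epsilon,\delta)$-DP algorithm for logs with cap $c_f$ whose error is

$$O\!\left(\frac{k+\log(nc_f)}{\epsilon}\sqrt{\frac{c_f\log(nc_f+k)\log(1/\delta)}n}\right).$$

(b) For $\epsilon\le1$, $\delta\le1/10$, $k\ge2\log_2n$ and large $n$, every $(\epsilon,\delta)$-DP algorithm has error $\Omega(1/\sqrt{n\log n})$, even with cap $1$.

(c) Fix any $\epsilon>0$ and $\eta>0$. For large $n$ and $k\ge2\log_2n$, every $\epsilon$-DP algorithm has error at least $n^{-\eta}$, even with cap $1$.

Both lower bounds assign each click of a graph from Lemma 1 to a different user. Spare users click on an isolated edge, which affects no minimum cut.

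*Proof of (a).* This part applies the median mechanism (Roth and Roughgarden 2010). Put $M=nc_f$. Up to renaming of non-seed vertices, there are fewer than $2^B$ logs, where $B=O(M\log(M+k))$. Take one representative of each as a candidate.

The sparse vector technique (Dwork and Roth 2014, Section 3.6) compares $K$ adaptive queries of sensitivity $1/n$ with a threshold, and stops after $B$ positive answers. It is $(\epsilon,\delta)$-DP. With probability at least $0.9$, all its comparisons are correct to within

$$\tau=O\big(\sqrt{B\log(1/\delta)}\,\log(KB)/(\epsilon n)\big).$$

For each $x$ in turn, let $m_x$ be the median of $U_x$ over the surviving candidates. Compare $U_x(Q)-m_x$ and $m_x-U_x(Q)$ with $2\tau$. A positive answer shows that $U_x(Q)$ lies strictly on one side of $m_x$. In that case, discard all candidates not on that side and repeat with the same $x$. After two negative answers, record $m_x$, which is within $3\tau$ of the truth.

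Each positive answer discards at least half of the candidates and keeps the representative of $Q$. So there are fewer than $B$ positive answers, and $K\le2(2^k+B)$. Among the original candidates, return one that is closest to the recorded values. Its error is at most $6\tau$. ∎

*Proof of (b).* We embed the Fourier attack of Dwork and Yekhanin (2008). Let $N=2^\ell$ and $\Omega=\mathbb F_2^\ell\times\mathbb F_2$. Step $j$ maps $(v,c)$ to $(v,c+a_jv_j)$. For a table $b$, let $A=\{(v,0):b(v)=1\}$ and $Z=\mathbb F_2^\ell\times\{1\}$. When $b(v)=0$, keep the tie of $(v,0)$ but redirect its click on $s_1$ to a new website. This tie costs nothing, and changing one bit of $b$ now replaces one click. The graph has $O(N\log N)$ clicks, so we can take $N=\Theta(n/\log n)$, with $2\ell+2\le k$.

The number of mixed cycles is

$$\sum_vb(v)\,\frac{1-(-1)^{\langle a,v\rangle}}2.$$

As a function of $a$, its Fourier coefficient at $v\ne0$ is $-b(v)/2$. Suppose that all cuts are estimated within $\sqrt N/20$. By Parseval's identity we obtain estimates of these bits with total squared error at most $N/100$. Rounding gets at most $N/25$ of them wrong. For uniform $b$, the expected fraction recovered therefore exceeds $0.8$. But (2) limits the probability of guessing a uniform bit to $(e^\epsilon+\delta)/(1+e^\epsilon)<0.76$. Hence the error exceeds $\sqrt N/(20n)$. ∎

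*Proof of (c).* Here the table must be stored with a constant number of clicks per bit, while each bit still moves some cut by almost $n$. Lifted codes make this possible.

**1) The code.** Let $q=2^h$ and $N=q^d$. Let $\mathcal C$ be the set of functions $b:\mathbb F_q^d\to\mathbb F_2$ that sum to zero on every affine line. For fixed $d=2^w\ge2$ and $h\to\infty$,

$$|\mathcal C|=2^{(1-o(1))N}. \tag{10}$$

This is due to Guo, Kopparty, and Sudan (2013), and we recall their argument.

Consider a monomial with exponents $m_1,\dots,m_d\in\{0,\dots,q-1\}$. Call it good if there is a block of $w$ consecutive binary digits on which all the $m_i$ vanish. The fraction of monomials that are not good is at most $(1-2^{-dw})^{\lfloor h/w\rfloor}=o(1)$.

On a line parameterized by $\lambda$, a monomial expands into powers $\lambda^{j_1+\dots+j_d}$, where the binary digits of $j_i$ form a subset of those of $m_i$. Such a power sums to zero over $\mathbb F_q$ unless its exponent is a positive multiple of $q-1$. Multiplication by $2$ modulo $q-1$ rotates the digits. For a good monomial, rotate the vanishing block to the top. The rotated $j_i$ sum to at most $d(q/d-1)<q-1$, so the exponent is divisible by $q-1$ only if every $j_i=0$.

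Thus good monomials sum to zero on every line. They are linearly independent functions. The $0/1$ matrix of the line constraints has the same rank over $\mathbb F_2$ as over $\mathbb F_q$, which proves (10).

**2) The program.** Identify addresses of $dh$ bits with points $a\in\mathbb F_q^d$ through an $\mathbb F_2$-basis. Let $\Omega=\mathbb F_q^d\times\mathbb F_2$, and let $g$ generate $\mathbb F_q^*$. For any $b:\mathbb F_q^d\to\mathbb F_2$, the program acts on a state $(v,c)$ as follows:

- add $a$ to $v$, one bit per step;
- add $b(v)$ to $c$;
- add $a$ to $v$ again;
- multiply $v$ by $g$.

It has $T=2dh+2$ steps, and

$$\pi_a(v,c)=(gv,\;c+b(a+v)).$$

Choose one nonzero $v$ on each line through the origin. Put $(v,0)$ in $A$ and $(v,1)$ in $Z$. Call the resulting graph $H_b$. It has $O(N\log N)$ clicks. Flipping one bit of $b$ moves one endpoint of four switches, and so replaces eight clicks.

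For $v\ne0$, the first coordinate returns to $v$ after exactly $q-1$ applications of $\pi_a$. By then $c$ has changed by $\sum_{\lambda\ne0}b(a+\lambda v)$, which equals $b(a)$ if $b\in\mathcal C$. So $(v,0)$ and $(v,1)$ share a cycle exactly when $b(a)=1$, and their cycles contain no other element of $A\cup Z$. By Lemma 1,

$$\mathrm{cut}_{H_b}(x^a)=8TN+b(a)\,\frac{N-1}{q-1}\qquad(b\in\mathcal C). \tag{11}$$

**3) Packing.** We finish with a packing argument in the style of Hardt and Talwar (2010). Suppose that an $\epsilon$-DP algorithm has error below $q^{d-1}/(2n)$. By (11), a decoder recovers each $b\in\mathcal C$ from the release on $H_b$ with probability at least $0.9$. For any table $b'$, whether in $\mathcal C$ or not, the same decoder outputs $b$ from the release on $H_{b'}$ with probability at least $0.9e^{-8\epsilon\,\mathrm{dist}(b,b')}$, where dist is the Hamming distance. Summing over $b\in\mathcal C$ and all $2^N$ tables $b'$ gives

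$$2^N\ge0.9\,|\mathcal C|\,(1+e^{-8\epsilon})^N.$$

For large $h$, this contradicts (10).

Finally, fix a power of two $d>\max\{1,1/\eta\}$. Take the largest $h$ for which $H_b$ has at most $n$ clicks. Then $N=\Omega_d(n/\log n)$ and $2dh+2\le2\log_2n$. The error is at least $N^{1-1/d}/(2n)$, which exceeds $n^{-\eta}$ for large $n$. ∎

**Remark.** Equation (11) also shortens the histories in Theorem 1, using low-degree extensions as Cook and Mertz (2024) do for branching programs. Take a power of two $q\in(\ell^2,2\ell^2]$, a set $I\subseteq\mathbb F_q$ of size $\ell$, and $d=\lceil\ell/\log_2\ell\rceil$. Any table of $2^\ell$ bits can be placed on $I^d$ and interpolated by a polynomial of degree at most $d(\ell-1)<q-1$. Composing this polynomial with an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that fixes $1$ gives a member of $\mathcal C$. Its graph has $2^{O(\ell)}$ clicks, $O(\ell)$ seeds, and a normalized gap $\Omega(\ell^{-3})$. The proof of Theorem 1 then gives error $\Omega(1/\log^3R)$ with cap $R^{O(1)}$, provided that $k\ge C\log R$ for a large constant $C$.

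## Exploring Graph Compression

Theorem 3 has a consequence that does not involve privacy. A *cut sparsifier of quality $1+\gamma$* for $G$ is any weighted graph $H$ containing the seeds such that

$$\mathrm{cut}_G(x)\le\mathrm{cut}_H(x)\le(1+\gamma)\,\mathrm{cut}_G(x)\quad\text{for all }x.$$

In this literature the seeds are called terminals.

**Theorem 5:** Let $k\ge4$ and $0<\gamma\le1/100$. There is an undirected graph with $k$ terminals for which every cut sparsifier of quality $1+\gamma$ has $2^{\Omega(\min\{k,1/\gamma\})}$ vertices. Any data structure that reports all terminal cut values with this quality needs $2^{\Omega(\min\{k,1/\gamma\})}$ bits in the worst case.

*Proof.* Let $\ell$ be the largest integer with $2\ell+2\le k$ and $\gamma\le\Delta$, where $\Delta=1/(64\ell+36)$. Then $\ell=\Theta(\min\{k,1/\gamma\})$. The values in (3) are at most $1/4$, so quality $1+\gamma$ changes them by at most $\Delta/4$. The approximate values therefore determine $b$, and a data structure needs $2^\ell$ bits.

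Suppose that every $G_b$ has a sparsifier with at most $V$ vertices. Reduce all weights above $1$ to $1$. This does not affect the minimum cuts at the labelings $x^a$, which are below $1$. Next, round each weight down to a multiple of $\Delta/(4V^2)$. This changes each cut by at most $\Delta/8$, so the rounded graph still determines $b$. Counting rounded graphs gives

$$(1+4V^2/\Delta)^{V^2}\ge2^{2^\ell}.$$

Hence $V=\Omega(2^{\ell/2}/\sqrt\ell)$. ∎

## Conclusions

One pure differentially private release can preserve all seeded minimum-cut values over an unbounded vocabulary. In the range of Theorem 1, its error falls as the inverse logarithm of $\epsilon n$, and this rate is optimal. With one click per user and logarithmically many seeds, approximate privacy reaches the square-root rate, while pure privacy reaches no polynomial rate. For this task, the move from $(\epsilon,\delta)$ to $\epsilon$ proposed by Safelog therefore costs superpolynomially many users as a function of $1/\sigma$, whatever data-independent pool is used.

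Three questions remain open. We do not know an efficient algorithm that attains Theorem 1. With one click per user, the pure rate is located only between $n^{-o(1)}$ and $O(1/\log n)$. Theorem 5 also leaves open whether sparsifiers of size polynomial in $k$ exist for each fixed $\gamma$.

## References

Aamand, A.; Chen, J. Y.; Dalirrooyfard, M.; Mitrović, S.; Silwal, S.; and Xu, Y. 2026. Differentially private all-pairs min cut values. arXiv:2611.08650.

Alon, N.; Ben-David, S.; Cesa-Bianchi, N.; and Haussler, D. 1997. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44(4).

Andoni, A.; Gupta, A.; and Krauthgamer, R. 2014. Towards (1+ε)-approximate flow sparsifiers. In *SODA '14*.

Anthony, M., and Bartlett, P. 1999. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Bartlett, P., and Mendelson, S. 2002. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR* 3.

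Beck, A., and Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2(1).

Blum, A., and Chawla, S. 2001. Learning from labeled and unlabeled data using graph mincuts. In *ICML '01*.

Blum, A.; Ligett, K.; and Roth, A. 2008. A learning theory approach to non-interactive database privacy. In *STOC '08*.

Boneh, D., and Shaw, J. 1998. Collusion-secure fingerprinting for digital data. *IEEE Trans. Inf. Theory* 44(5).

Boros, E., and Hammer, P. 2002. Pseudo-Boolean optimization. *Discrete Appl. Math.* 123.

Bun, M.; Ullman, J.; and Vadhan, S. 2014. Fingerprinting codes and the price of approximate differential privacy. In *STOC '14*.

Chen, Y., and Tan, Z. 2025. Cut-preserving vertex sparsifiers for planar and quasi-bipartite graphs. In *ICALP '25*.

Cook, J., and Mertz, I. 2024. Tree evaluation is in space O(log n · log log n). In *STOC '24*.

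Dalirrooyfard, M.; Mitrović, S.; and Nevmyvaka, Y. 2023. Nearly tight bounds for differentially private multiway cut. In *NeurIPS '23*.

Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. In *TCC '06*.

Dwork, C., and Roth, A. 2014. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9(3–4).

Dwork, C., and Yekhanin, S. 2008. New efficient attacks on statistical disclosure control mechanisms. In *CRYPTO '08*.

Eliáš, M.; Kapralov, M.; Kulkarni, J.; and Lee, Y. T. 2020. Differentially private release of synthetic graphs. In *SODA '20*.

Flake, G.; Lawrence, S.; and Giles, C. L. 2000. Efficient identification of web communities. In *KDD '00*.

Götz, M.; Machanavajjhala, A.; Wang, G.; Xiao, X.; and Gehrke, J. 2012. Publishing search logs: A comparative study of privacy guarantees. *IEEE Trans. Knowl. Data Eng.* 24(3).

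Guo, A.; Kopparty, S.; and Sudan, M. 2013. New affine-invariant codes from lifting. In *ITCS '13*.

Gupta, A.; Roth, A.; and Ullman, J. 2012. Iterative constructions and private data release. In *TCC '12*.

Hagerup, T.; Katajainen, J.; Nishimura, N.; and Ragde, P. 1998. Characterizing multiterminal flow networks and computing flows in networks of small treewidth. *J. Comput. Syst. Sci.* 57(3).

Hardt, M., and Talwar, K. 2010. On the geometry of differential privacy. In *STOC '10*.

Khan, A., and Raghavendra, P. 2014. On mimicking networks representing minimum terminal cuts. *Inf. Process. Lett.* 114(7).

Kolmogorov, V., and Zabih, R. 2004. What energy functions can be minimized via graph cuts? *IEEE Trans. Pattern Anal. Mach. Intell.* 26(2).

Korolova, A.; Kenthapadi, K.; Mishra, N.; and Ntoulas, A. 2009. Releasing search queries and clicks privately. In *WWW '09*.

Krauthgamer, R., and Rika, I. 2013. Mimicking networks and succinct representations of terminal cuts. In *SODA '13*.

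Lee, Y. T.; Rao, S.; and Srivastava, N. 2013. A new approach to computing maximum flows using electrical flows. In *STOC '13*.

Liu, C., and Meng, B. 2026. Tight bounds for differentially private cut release. arXiv:2611.19538.

McSherry, F., and Talwar, K. 2007. Mechanism design via differential privacy. In *FOCS '07*.

Moitra, A. 2009. Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size. In *FOCS '09*.

Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Math. Program.* 103(1).

Potechin, A. 2017. A note on amortized branching program complexity. In *CCC '17*.

Roth, A., and Roughgarden, T. 2010. Interactive privacy via the median mechanism. In *STOC '10*.

Shalev-Shwartz, S., and Ben-David, S. 2014. *Understanding Machine Learning*. Cambridge University Press.

Zhang, S.; Yang, H.; Singh, L.; and Xiong, L. 2016. Safelog: Supporting web search and mining by differentially-private query logs. In *AAAI Fall Symposium on Privacy and Language Technologies*.
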